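# CONVERGENCE OF BACK-PROPAGATION WITH MOMENTUM TO LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sigmoid networks with one hidden layer and arbitrary numbers of inputs, neurons and training examples. For almost every training set, all critical points of the error function are classified. They can include saddle points with positive semidefinite Hessian, to which the usual avoidance theorems do not apply. We prove that the gradient method with a small learning rate, and with constant or adaptive momentum, avoids these points as well. From almost all initial weights, a bounded training sequence converges at a linear rate to a local minimum.

*Mathematics subject classification:* 68T07, 65K10, 90C26.

*Key words:* Back-propagation (BP) neural networks, Momentum, Local minimum, Degenerate saddle point, Convergence.

## 1. Introduction

The BP algorithm with momentum (BPM) [15] is commonly said to stop at a local minimum of the error. Wu, Zhang, Li, Li and Liu [19], extending [20], prove that the gradient tends to zero if the output weights stay bounded. They also state that the weights converge to a local minimum if there are finitely many critical points, and a similar statement appears in [3]. Two difficulties remain. The decrease of the error only shows that a limit is a critical point. Moreover, the finiteness assumption fails as soon as a narrower network has a critical point, as Fukumizu and Amari [11] show.

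Convergence of bounded sequences can be obtained without finiteness from the Łojasiewicz inequality [1, 4], and gradient flows are now known to converge in direction as well [8]. These results do not tell which kind of critical point is reached. Lee et al. [13] and O'Neill and Wright [14] show that gradient and momentum methods almost never converge to a *strict* saddle, where the Hessian has a negative eigenvalue. This yields a local minimum if all saddles are strict. For sigmoid networks that hypothesis fails on an open set of training data (Example 3.1).

Less is known about the other saddles. Wei et al. [17] study a truncated normal form of the flow near two coinciding neurons. Achour, Hryniewicz and Westdickenberg [2] give an avoidance criterion for gradient flows by blowing up the saddle. Cheridito, Jentzen and Rossmannek [6] treat ReLU networks with an affine target. For sigmoid networks with sufficiently many generic examples, Sontag [16] proves that the critical points realize finitely many functions. Convergence to a global minimum cannot be expected, since even wide networks can have suboptimal local minima [7, 11].

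In this paper we prove convergence to a local minimum for almost all data and initial weights, unless the weights diverge. No assumption is made on the critical points or on the size of the network. To our knowledge, this is the first such result for sigmoid networks with a hidden layer. The proof has two parts. An argument from Ax's work on Schanuel's conjecture [5] shows that only one kind of degenerate saddle occurs for generic data. A rescaling, related to the blow-up in [2], then shows that this kind attracts only a null set.

Section 2 contains the method and the results. Section 3 gives three examples that mark their limits. The proofs are in Sections 4 and 5.

## 2. BPM and Its Limit Points

The network has $l$ inputs, $n\ge1$ hidden neurons and one output. It is trained on inputs $\xi^j\in R^l$ with targets $O^j\in R$, $j=1,\dots,J$. The hidden weights are the rows $v_1,\dots,v_n$ of a matrix $V$, the output weights form a vector $w$, and $x=(w,V)\in R^d$. For an activation function $g$, put

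$$\gamma(v)=\big(g(v\cdot\xi^1),\dots,g(v\cdot\xi^J)\big),\qquad \gamma_0=(1,\dots,1),\tag{2.1}$$

$$z(x)=w_0\gamma_0+\sum_{i=1}^n w_i\gamma(v_i)\in R^J.\tag{2.2}$$

We treat two versions together. In a network *with biases*, $l\ge2$ and the last coordinate of every $\xi^j$ is fixed at $1$. In a network *without biases*, as in [19], all input coordinates are free, and $w_0$ and all terms containing $\gamma_0$ are deleted. The *data* are the targets and the free input coordinates.

With an output function $\varphi$, the error is

$$E(x)=\frac12\sum_{j=1}^J\big(O^j-\varphi(z_j(x))\big)^2.\tag{2.3}$$

Setting $r_j(x)=(\varphi(z_j(x))-O^j)\varphi'(z_j(x))$, we have

$$E_{w_0}=r(x)\cdot\gamma_0,\qquad E_{w_i}=r(x)\cdot\gamma(v_i),\qquad E_{v_i}=w_i\sum_j r_j(x)g'(v_i\cdot\xi^j)\xi^j.\tag{2.4}$$

Write $p^k=\nabla E(x^k)$ and $\Delta x^k=x^k-x^{k-1}$. Starting from $x^0,x^1$, BPM is the iteration

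$$\Delta x^{k+1}=-\eta p^k+\tau_k\Delta x^k,\qquad k=1,2,\dots.\tag{2.5}$$

The momentum coefficient is either constant,

$$\tau_k=\beta\in[0,1),\tag{2.6}$$

which includes plain BP, or is given by the adaptive rule of [19, 20], applied to the whole weight vector:

$$\tau_k=s\eta\,\|p^k\|/\|\Delta x^k\|,\qquad 0<s<1\qquad(\tau_k=0\text{ if }\Delta x^k=0).\tag{2.7}$$

We refer to three conditions.

$(A1)$ $g$ is the logistic function or $\tanh$, and $\varphi$ is $g$ or the identity.

$(A2)$ $\|w^k\|\le M$ for all $k\ge1$.

$(A3)$ The data are *generic*: they lie in no set with empty interior that is definable without parameters in $(R,+,\cdot,<,\exp)$.

**Remark 2.1.** The structure in $(A3)$ is o-minimal by Wilkie's theorem [18]. Hence each of the countably many excluded sets is null, and $(A3)$ holds for Lebesgue almost all data. By $(A1)$, there is $L=L(M)>0$ with $\|\nabla^2E\|\le L$ on the convex set $U=\{x:\|w\|\le M\}$.

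Let $x^*$ be a critical point with positive semidefinite Hessian $H$. We call $x^*$ a *regular minimum* if it lies on a smooth manifold of critical points whose tangent space at $x^*$ is $\ker H$. By the Morse–Bott lemma it is then a local minimum, and $|E-E(x^*)|\le C\|\nabla E\|^2$ nearby. We call $x^*$ a *degenerate saddle* if it is not a local minimum.

**Theorem 2.1.** *Assume $(A1)$ and $(A3)$, and let $x^*$ be a critical point that is not a strict saddle.*

(i) *If $E(x^*)=0$, or if $w_1^*,\dots,w_n^*$ are all nonzero, then $x^*$ is a regular minimum.*

(ii) *Otherwise $x^*$ is a degenerate saddle, and near $x^*$*

$$|E(x)-E(x^*)|\le C\|\nabla E(x)\|^{3/2}.\tag{2.8}$$

(iii) *Among such points with $E(x^*)>0$, only finitely many pairs $(z(x^*),V^*)$ occur. The number of distinct rows of $V^*$ is at most a constant $N(l,J)$ independent of $n$.*

Our main result is the following.

**Theorem 2.2.** *Assume $(A1)$ and $(A3)$, and let $M>0$. There is $c_0>0$, depending only on $\beta$ or $s$, such that the following holds for each $0<\eta\le c_0/L$ and almost every $(x^0,x^1)\in R^{2d}$. If the sequence (2.5) satisfies $(A2)$, then either $\|V^k\|\to\infty$, or there are a regular minimum $x^*$ and constants $C>0$, $0<\lambda<1$ with*

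$$\|x^k-x^*\|\le C\lambda^k.\tag{2.9}$$

**Remark 2.2.** In particular, if $n>N(l,J)$, a bounded sequence in Theorem 2.2 either fits the data exactly in the limit or merges some hidden neurons. Two cases are not covered. Targets fixed exactly at $0$ and $1$ are not generic, although an arbitrarily small random perturbation of the data restores $(A3)$. Also, [19] uses a separate adaptive coefficient for each neuron. That iteration can be discontinuous at points with nonzero gradient, and we do not prove Theorem 2.2 for it.

## 3. Examples

In this section $g=\varphi=\tanh$, $l=1$, there are no biases, and $\tau_k=0$.

**Example 3.1 (degenerate saddles occur).** Take one neuron with $w=v=1$, the inputs $1,2,3$, and the outputs of this network as targets. The Hessian is positive definite, since the vectors $\gamma(1)$ and $\gamma'(1)$ are independent. So for all nearby data there is a local minimum with $w\ne0$. Its error is positive for generic data, since two weights cannot fit three generic targets.

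Add $n-1\ge1$ copies of this neuron with output weights zero. The new point is critical, and its Hessian is positive semidefinite by (4.2) below. By Theorem 2.1 it is a degenerate saddle.

**Example 3.2 ($(A3)$ cannot be dropped).** Take $n=2$, inputs $1,2$ and targets $\frac12,-\frac14$. Write $v=(v_1,v_2)=t\,(w_2,-w_1)+y\,w/\|w\|^2$, so that $y=w\cdot v$. Then

$$E=\mathrm{const}+\tfrac52y^2-\tfrac12\big(y^3+w_1v_1^3+w_2v_2^3\big)+O(\|v\|^4).$$

For $y=0$ the cubic term is $a(w)t^3$, where $a(w)=\frac12w_1w_2(w_1^2-w_2^2)$ is positive near $w=(2,1)$. So the critical points $(w,0)$ there are not local minima. For small $t>0$ and $|y|\le t^{3/2}$, one step gives

$$t^+=t-\frac{3\eta a(w)}{\|w\|^2}t^2+O(t^{5/2}),\qquad y^+=(1-5\eta\|w\|^2)y+O(t^2),\qquad w^+=w+O(t^{5/2}).$$

For $\eta<1/30$ the conditions on $t$ and $y$ persist. Thus $t$ decreases to $0$, while $w$ moves in total by $O(t^{3/2})$ in terms of the initial $t$. An open set of initial weights therefore converges to saddles.

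**Example 3.3 (divergence occurs under $(A2)$).** Take $n=1$, $0<\xi^1<\xi^2$ and $0<O^2<O^1<1$, and let $\tanh\bar w=(O^1+O^2)/2$. As $v\to\infty$, $E$ tends to $(\tanh w-\tanh\bar w)^2+\mathrm{const}$, smoothly in $w$. Consider a half-strip $|w-\bar w|\le\epsilon$, $v\ge v_0$, with $\epsilon$ small and $v_0$ large. On its two sides $E_w$ has the sign of $w-\bar w$. Throughout it $E_v<0$, because the first example dominates in (2.4). For small $\eta$ the half-strip is invariant, and $v^k\to\infty$. See [12] for other mechanisms of divergence.

## 4. Proof of Theorem 2.1

### 4.1. Useful lemmas

Fix a critical point $x^*$ with Hessian $H\succeq0$. Put $z^*=z(x^*)$, $r=r(x^*)$, and

$$\Phi(v)=r\cdot\gamma(v),\qquad B(v)=\nabla^2\Phi(v),\qquad \Sigma=\{a\in R^l:\Phi(a)=0,\ \nabla\Phi(a)=0\}.$$

By (2.4),

$$r\cdot\gamma_0=0,\qquad \Phi(v_i^*)=0,\qquad w_i^*\nabla\Phi(v_i^*)=0.\tag{4.1}$$

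Let $Z$ be the Jacobian of $z$ at $x^*$, and let $D$ be the diagonal matrix with entries $dr_j/dz_j$. For $\dot x=(\dot w,\dot V)$,

$$\dot x^TH\dot x=(Z\dot x)^TD(Z\dot x)+\sum_{i=1}^n\Big(2\dot w_i\nabla\Phi(v_i^*)\cdot\dot v_i+w_i^*\,\dot v_i^TB(v_i^*)\dot v_i\Big).\tag{4.2}$$

If $w_i^*=0$ and $\nabla\Phi(v_i^*)\ne0$, this form is indefinite in $(\dot w_i,\dot v_i)$. Hence all $v_i^*$ belong to $\Sigma$.

We use the following standard facts on o-minimal structures [9]. A definable set is a finite union of connected $C^1$ manifolds. A definable function is $C^1$ outside a set with empty interior, definable from the same parameters. The finite members of a definable family have bounded cardinality. Definable closure has the exchange property, so independent sets extend to bases.

Call $\partial:R\to R$ a *smooth derivation* if $\partial(F(a))=\sum_iF_{a_i}(a)\,\partial a_i$ whenever $F$ is definable without parameters and $C^1$ near $a$. These maps form a real vector space. They allow us to differentiate a critical point with respect to the data even when it is degenerate. The first lemma is known; see [10].

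**Lemma 4.1.** *Under $(A3)$, a smooth derivation can be given arbitrary values on the data. If a smooth derivation vanishes on a tuple, it vanishes on every number definable from that tuple.*

*Proof.* By $(A3)$ the data are independent for definable closure. Extend them to a basis of $R$. Every real number is $F(b)$ for a tuple $b$ of distinct basis elements and a function $F$ definable without parameters. By independence, $F$ is $C^1$ near $b$ and its germ at $b$ is unique. Prescribe $\partial$ on the basis and extend it by the chain rule. For the second assertion, write the number as $F(b)$ with $b$ an independent subtuple. □

The next lemma is the differential argument behind Ax's theorem [5]. We include a proof of the form needed here.

**Lemma 4.2.** *Let $u_\nu,\lambda_\nu\in R$, $1\le\nu\le m$. For a derivation $\delta$ of the field $R$, put $\omega_\nu(\delta)=e^{-u_\nu}\delta(e^{u_\nu})-\delta u_\nu$. If $\sum\lambda_\nu\omega_\nu(\delta)=0$ for every $\delta$, then $\sum\lambda_\nu\partial u_\nu=0$ for every smooth derivation $\partial$.*

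*Proof.* Fix $\partial$, with field of constants $F_0$. Let $\Lambda\subset R^m$ be the space of vectors $\lambda$ satisfying the hypothesis. From $\partial e^u=e^u\partial u$ we get $\partial(\omega_\nu(\delta))=\omega_\nu([\partial,\delta])$, so $\partial\Lambda\subset\Lambda$. If $\lambda$ belongs to the reduced echelon basis of $\Lambda$, then $\partial\lambda\in\Lambda$ vanishes at all pivots and is therefore zero. By linearity we may assume $\lambda\in F_0^m$.

Put $y=\sum\lambda_\nu u_\nu$ and suppose $\partial y\ne0$. Then $y$ is transcendental over $F_0$. Choose a field $F\supset F_0$ such that $y$ is transcendental over $F$ and $R$ is algebraic over $F(y)$. Let $\delta$ be the extension of $d/dy$ to $R$. The hypothesis gives

$$1=\sum_\nu\lambda_\nu\,\delta(e^{u_\nu})/e^{u_\nu}.$$

Each $e^{u_\nu}$ is algebraic over $F(y)$, so it has a Puiseux expansion at $y=\infty$. The logarithmic derivative of such a series contains only negative powers of $y$. This is a contradiction. □

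**Lemma 4.3.** *Suppose $r\ne0$. Then $B(a)$ is invertible for every $a\in\Sigma$. Moreover, $\gamma(a)$ lies in the span $\Gamma_1$ of $\gamma_0$ and those $\gamma(v_i^*)$ with $w_i^*\ne0$.*

*Proof. Step 1: varying the targets.* Let $\mathcal D$ be the space of smooth derivations vanishing on the inputs. Put

$$\mathcal N=\{\partial r:\partial\in\mathcal D\}^\perp,\qquad \Gamma=\mathrm{span}\big(\{\gamma_0\}\cup\gamma(\Sigma)\big).$$

Applying $\partial\in\mathcal D$ to $r\cdot\gamma_0=0$ and to $r\cdot\gamma(a)=0$, $a\in\Sigma$, shows that $\Gamma\subset\mathcal N$.

Suppose $\partial\in\mathcal D$ and $\partial r=0$. The reduced echelon basis of $\Gamma$ is definable from $r$ and the inputs, so $\partial$ annihilates it. Since $z^*\in\Gamma$, we get $\partial z^*\in\Gamma$. Hence the space of pairs $(\partial z^*,\partial r)$, $\partial\in\mathcal D$, has dimension at most $\dim\Gamma+J-\dim\mathcal N$.

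On the other hand, $O^j=\varphi(z_j^*)-r_j/\varphi'(z_j^*)$. Thus $\partial O$ is a linear function of the pair, and it takes all values in $R^J$ by Lemma 4.1. So the dimension is at least $J$, and

$$\Gamma=\mathcal N.\tag{4.3}$$

*Step 2: varying the inputs.* Put $m_i(a)=\sum_jr_jg^{(i)}(a\cdot\xi^j)\xi^j$, and let $B_i(a)$ be its symmetric Jacobian. Thus $m_1=\nabla\Phi$ and $B_1=B$. For $f\in R^l$, let $f^\circ$ denote $f$ if there are no biases, and its first $l-1$ coordinates otherwise. We claim that if $a\in\Sigma$ and

$$m_1(a)=\dots=m_k(a)=0,\qquad \sum_{i=1}^kB_i(a)f_i=0,\tag{4.4}$$

then

$$r_j\sum_{i=1}^kg^{(i)}(a\cdot\xi^j)f_i^\circ=0,\qquad j=1,\dots,J.\tag{4.5}$$

Define $y\in R^J$ by $y_j=\sum_ig^{(i)}(a\cdot\xi^j)\,f_i\cdot\xi^j$. By (4.4), $r\cdot y=\sum_if_i\cdot m_i(a)$ vanishes together with its derivatives in $a$ and the $f_i$. Hence $\partial r\cdot y=0$ for $\partial\in\mathcal D$. By (4.3), there are points $a_\mu\in\Sigma$ and real coefficients with $y+c_0\gamma_0+\sum_\mu c_\mu\gamma(a_\mu)=0$. Regard

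$$S=r\cdot\Big(y+c_0\gamma_0+\sum_\mu c_\mu\gamma(a_\mu)\Big)$$

as a function of independent variables $X$, namely the entries of $r,f_i,c,a,a_\mu$ and the free input coordinates. At the given point $S=0$. Also $S_X=0$ for every $X$ other than the input coordinates, by the relation just found, (4.1), (4.4) and $a_\mu\in\Sigma$. Applying smooth derivations to $S=0$ and using Lemma 4.1, we get $S_X=0$ for the input coordinates too.

List the products $a\cdot\xi^j$ and $a_\mu\cdot\xi^j$ as $u_\nu$. Each $g^{(i)}(u)$ is a rational function of $e^u$. Substituting these expressions gives $S=\tilde S(X,(e^{u_\nu}))$, where $\tilde S$ is a rational function with rational coefficients. Let $\lambda_\nu$ be $e^{u_\nu}$ times the partial derivative of $\tilde S$ in its argument $e^{u_\nu}$. Since all $S_X$ vanish and the $u_\nu$ are polynomials in the $X$, every field derivation $\delta$ satisfies

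$$\sum_X\tilde S_X\,\delta X=-\sum_\nu\lambda_\nu\,\delta u_\nu.\tag{4.6}$$

Applying $\delta$ to $\tilde S=0$ shows that the left side also equals $-\sum\lambda_\nu e^{-u_\nu}\delta(e^{u_\nu})$. By Lemma 4.2, both sides of (4.6) therefore vanish for smooth derivations.

Now $\tilde S$ does not contain $a,a_\mu$ explicitly, and $\tilde S_X=S_X=0$ for the entries of $r,f_i,c$. Only the input coordinates remain on the left of (4.6). By Lemma 4.1, $\tilde S_X=0$ for each of them. This is (4.5).

*Step 3: invertibility.* Take $k=1$. Since $r\ne0$ and $g'>0$, the equation $B(a)f=0$ implies $f^\circ=0$. Without biases, $B(a)$ is therefore invertible.

With biases, $\ker B(a)$ lies in the span of the last unit vector $e_l$. Since $g''(0)=0$, we have $B(0)=0$, so $0\notin\Sigma$. As $\Phi(0)=g(0)\,r\cdot\gamma_0=0$, it follows that

$$\sum_jr_j\xi^j\ne0.\tag{4.7}$$

Suppose $B(a)$ is singular, so that $m_2(a)=B(a)e_l=0$. For $k=2$, the solutions $(f_1,f_2)$ of (4.4) form a space of dimension at least $l\ge2$. If they all have $f_1^\circ=f_2^\circ=0$, then $(0,e_l)$ is one of them, so $m_3(a)=0$. In that case we take $k=3$, for which the solution space has dimension at least $2l>3$. In either case some solution has some $f_i^\circ\ne0$.

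The quotient $g^{(i)}/g'$ is a polynomial in $g$ of degree exactly $i-1$. By (4.5), $a\cdot\xi^j$ thus takes at most two values on $\{j:r_j\ne0\}$. Since $g''/g'$ is injective, the equations $m_1(a)=m_2(a)=0$ force $\sum r_j\xi^j=0$ over each of the corresponding groups of indices. This contradicts (4.7).

*Step 4: the span.* Let $\partial\in\mathcal D$ and $\partial r=0$. Applying $\partial$ to $\nabla\Phi(v_i^*)=0$ gives $\partial v_i^*=0$ by Step 3. Hence $\partial z^*\in\Gamma_1$. The dimension count of Step 1 now gives $\Gamma_1=\mathcal N=\Gamma$. □

### 4.2. Proof of Theorem 2.1

Let $\partial_j$ be a smooth derivation equal to $1$ on $O^j$ and to $0$ on the other data. Applying it to $\nabla E(x^*)=0$ gives $H\,\partial_jx^*=\varphi'(z_j^*)\nabla z_j(x^*)$. Since $H$ is symmetric,

$$\ker H\subset\ker Z.\tag{4.8}$$

This argument applies at every critical point. So $z$ is constant on each connected manifold of critical points, and $z$ and $r$ take finitely many values on the critical set. Note that $r=0$ exactly when $E(x^*)=0$. If $r\ne0$, then $\Sigma$ is discrete by Lemma 4.3, hence finite. It belongs to a definable family, parametrized by $r$ and the inputs, that does not depend on $n$. This proves (iii).

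If $r=0$, applying the $\partial_j$ to the equations $O^i=\varphi(z_i^*)$ shows that $Z$ is surjective. Then $\{z=z^*\}$ is locally a manifold of global minima. Its tangent space is $\ker Z=\ker H$, so $x^*$ is a regular minimum.

Now let $r\ne0$ and $I=\{i\ge1:w_i^*=0\}$. By (4.2), (4.8) and Lemma 4.3,

$$\mathcal K:=\ker H=\mathcal W\oplus\mathcal V,\tag{4.9}$$

where

$$\mathcal W=\Big\{(\dot w,0):\dot w_0\gamma_0+\sum_i\dot w_i\gamma(v_i^*)=0\Big\},\qquad \mathcal V=\{(0,\dot V):\dot v_i=0\text{ for }i\notin I\}.$$

All points of $x^*+\mathcal W$ are critical. If $I$ is empty, then $\mathcal K=\mathcal W$, which completes (i).

Let $I$ be nonempty. By Lemma 4.3, the entries $(\dot w_i)_{i\in I}$ of a vector in $\mathcal W$ can be prescribed freely. For $\dot x\in\mathcal K$ we have $z(x^*+\dot x)-z^*=\sum_{I}\dot w_i(\gamma(v_i^*+\dot v_i)-\gamma(v_i^*))$. Therefore

$$E(x^*+\dot x)=E(x^*)+P(\dot x)+O(\|\dot x\|^4),\qquad P(\dot x)=\frac12\sum_{i\in I}\dot w_i\,\dot v_i^TB(v_i^*)\dot v_i.\tag{4.10}$$

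The cubic form $P$ is nonzero on $\mathcal K$, so $x^*$ is a degenerate saddle.

It remains to prove (2.8). For $x\to x^*$ put

$$\mu_1=\mathrm{dist}(x,x^*+\mathcal K),\qquad \mu_2=\sum_{i\in I}|w_i|\,\|v_i-v_i^*\|,\qquad \mu_3=\sum_{i\in I}|\Phi(v_i)|.$$

Then $z(x)-z^*$ and $r(x)-r$ are $O(\mu_1+\mu_2)$. For $i\in I$ we have $E_{v_i}=w_i(\nabla\Phi(v_i)+O(\mu_1+\mu_2))$, and $B(v_i^*)$ is invertible. Hence

$$\mu_2\le C\|\nabla E(x)\|+o(\mu_1+\mu_2).\tag{4.11}$$

For $i\in I$, choose $(\dot w,0)\in\mathcal W$ with $\dot w_i=1$ and all other entries in $I$ zero. Since $\Phi(v_m)=O(\mu_1^2)$ for $m\notin I$,

$$\dot w\cdot E_w=r(x)\cdot\sum_{m=1}^n\dot w_m\big(\gamma(v_m)-\gamma(v_m^*)\big)=\Phi(v_i)+o(\mu_1+\mu_2).$$

So $\mu_3$ satisfies the same bound as $\mu_2$ in (4.11).

Let $x'$ be the orthogonal projection of $x$ onto $x^*+\mathcal K$. Formula (2.4) gives $\nabla E(x')=O(\mu_2+\mu_3)+o(\mu_1)$. Also $\nabla E(x)-\nabla E(x')=H(x-x')+o(\mu_1)$. Thus $\mu_1\le C(\|\nabla E(x)\|+\mu_2+\mu_3)$. Combining the three bounds,

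$$\mu_1+\mu_2+\mu_3\le C\|\nabla E(x)\|.$$

Finally, $r\cdot z^*=0$ gives $E(x)-E(x^*)=\sum_Iw_i\Phi(v_i)+O((\mu_1+\mu_2)^2)$. Since $|\Phi(v_i)|\le C\|v_i-v_i^*\|^2$, the sum is $O(\mu_2\mu_3^{1/2})$. This proves (2.8). □

## 5. Proof of Theorem 2.2

### 5.1. Useful lemmas

A *run* is a sequence (2.5) with $x^k\in U$ for all $k\ge1$. Put $h=\eta/(1-\beta)$ for (2.6) and $h=(1+s)\eta$ for (2.7). Throughout, $hL$ is sufficiently small in terms of $\beta$ or $s$. We write $\hat a=a/\|a\|$ and $\hat0=0$.

Since $E$ is analytic and nonconstant, the initial weights with $p^1=0$ or $\Delta x^1=0$ form a null set. We exclude them for the run $x^k$. A second run $\tilde x^k$, used for comparison, is unrestricted. Define

$$e^k=\Delta x^{k+1}+hp^k,\qquad \chi_k=x^k-\tilde x^k,\qquad \varepsilon_k=e^k-\tilde e^k,\qquad H_k=\int_0^1\nabla^2E(\tilde x^k+t\chi_k)\,dt.$$

Then $\|H_k\|\le L$, $p^k-\tilde p^k=H_k\chi_k$, and

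$$\chi_{k+1}=\chi_k-hH_k\chi_k+\varepsilon_k.\tag{5.1}$$

**Lemma 5.1.** *There are $q\in(0,1)$ and $C_0$, depending only on $\beta$ or $s$, such that*

$$\|e^{k+1}\|\le q\big(\|e^k\|+h\|p^{k+1}-p^k\|\big).\tag{5.2}$$

*Moreover, from an index $k_1$ on, which depends only on the first run,*

$$\|\varepsilon_{k+1}\|\le q\|\varepsilon_k\|+C_0h^2L\|H_k\chi_k\|+C_0h\|(H_{k+1}-H_k)\chi_k\|.\tag{5.3}$$

*Proof.* Put $a^k=-hp^k$ and $f^k=\Delta x^k-a^k$, so that $f^{k+1}=e^k+h(p^{k+1}-p^k)$. For (2.6), $e^k=\beta f^k$. For (2.7), put $\sigma=s/(1+s)<\frac12$ and $b=a+f$. Omitting the index $k$, we have

$$e=\sigma\big(\|a\|\hat b-a\big)=\sigma(f-\nu\hat b),\qquad \nu=\|b\|-\|a\|.\tag{5.4}$$

So $\|e\|\le q_0\|f\|$, where $q_0=\beta$ or $q_0=2\sigma$. This gives (5.2) with $q=(1+q_0)/2$.

For (2.7), $\|\Delta x^{k+1}\|\le\|a^k\|$, and hence $\|p^{k+1}-p^k\|\le hL\|p^k\|$. Thus $p^k\ne0$, and $\epsilon_k=\|f^k\|/\|a^k\|$ satisfies $\epsilon_{k+1}\le(q_0\epsilon_k+hL)/(1-hL)$. So eventually $\epsilon_k\le\epsilon$, where $\epsilon=O(hL)$ is at most $\frac12$. We use the inequality $\|\hat u-\hat v\|\le2\|u-v\|/\|u\|$ and the identity $\nu=\int_0^1f\cdot\widehat{(a+tf)}\,dt$. They give

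$$|\nu|\,\|\hat b-\hat{\tilde b}\|\le4\epsilon\|b-\tilde b\|,\qquad |\nu-\tilde\nu|\le\|f-\tilde f\|+4\epsilon\|a-\tilde a\|.$$

Consequently, for both rules and large $k$,

$$\|\varepsilon_{k+1}\|\le(q_0+O(hL))\|f^{k+1}-\tilde f^{k+1}\|+O(hL)\|a^{k+1}-\tilde a^{k+1}\|.$$

Insert the formula for $f^{k+1}$, and use the bound

$$\|H_{k+1}\chi_{k+1}-H_k\chi_k\|\le L\big(h\|H_k\chi_k\|+\|\varepsilon_k\|\big)+\|(H_{k+1}-H_k)\chi_k\|,$$

which follows from (5.1). This yields (5.3). □

Put $\kappa=6/(1-q)$ and $b_k=\|\varepsilon_k\|/h$. For a symmetric matrix $A$, define

$$Q_k(A)=\chi_k^TA\chi_k+\kappa hb_k^2.$$

**Lemma 5.2.** *Let $k\ge k_1$, $\|A\|\le2L$ and $|\theta|\le L$. Put*

$$\alpha=\|A\chi_k\|,\qquad \rho=\max_{j=k,k+1}\|(H_j+\theta\,\mathrm{Id}-A)\chi_k\|.$$

*If $|\theta|\,\|\chi_k\|\le2\alpha$, then, with $C_1$ depending only on $\beta$ or $s$,*

$$Q_{k+1}(A)\le(1+h\theta)^2Q_k(A)-h(\alpha^2+b_k^2)+C_1h\rho^2.\tag{5.5}$$

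*Proof.* By (5.1), $\chi_{k+1}=(1+h\theta)\chi_k+h(-A\chi_k+u)$ with $\|u\|\le b_k+\rho$. Hence

$$\chi_{k+1}^TA\chi_{k+1}\le(1+h\theta)^2\chi_k^TA\chi_k+h\big(-\tfrac32\alpha^2+4b_k^2+4\rho^2\big)+O(h^2L)(\alpha^2+b_k^2+\rho^2).$$

Since $\|H_k\chi_k\|\le3\alpha+\rho$, (5.3) gives $b_{k+1}\le qb_k+O(hL\alpha+\rho)$. By convexity, $b_{k+1}^2\le qb_k^2+O((hL)^2\alpha^2+\rho^2)$. Add $\kappa h$ times this inequality to the previous one and use $\kappa(1-q)=6$. □

The next lemma is the standard Łojasiewicz argument [1, 4]. Recall that an analytic function $F$ satisfies $|F-F(X^*)|^\vartheta\le C\|\nabla F\|$ near any point $X^*$, for some $\vartheta\in[\frac12,1)$.

**Lemma 5.3.** *Let $F$ be analytic, $0<h_k\le1$ and $0\le d_k\to0$. Put $\mathcal E_k=F(X_k)+d_k^2$ and $G_k=\|\nabla F(X_k)\|+d_k$. Suppose that*

$$\mathcal E_k-\mathcal E_{k+1}\ge ch_kG_k^2,\qquad \|X_{k+1}-X_k\|\le Ch_kG_k$$

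*with $c>0$. If $X_k$ has an accumulation point $X^*$, then $X_k\to X^*$. When $h_k=1$, the rate is linear if $\vartheta=\frac12$ and is $O(1/k)$ if $\vartheta=\frac23$.*

*Proof.* Normalize $F(X^*)=0$, so that $\mathcal E_k\downarrow0$. For large $k$ and $X_k$ near $X^*$ we have $\mathcal E_k^\vartheta\le CG_k$. By concavity, $\|X_{k+1}-X_k\|\le C(\mathcal E_k^{1-\vartheta}-\mathcal E_{k+1}^{1-\vartheta})$. So the sequence eventually stays near $X^*$, and $\|X_k-X^*\|\le C\mathcal E_k^{1-\vartheta}$. The rates follow from $\mathcal E_{k+1}\le\mathcal E_k-c'\mathcal E_k^{2\vartheta}$. □

**Lemma 5.4.** *Either $\|V^k\|\to\infty$, or $x^k$ converges to a critical point $x^*$. If $x^*$ is a regular minimum, then (2.9) holds. If $x^*$ is a degenerate saddle, then*

$$hk\,(x^k-x^*)\to\zeta\in\mathcal K,\tag{5.6}$$

*and either $\zeta=0$ or $\nabla^2P(\zeta)$ has the eigenvalue $-1$. Derivatives of $P$ are taken within $\mathcal K$.*

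*Proof.* Taylor's formula and (5.2) show that $E(x^k)+\kappa\|e^k\|^2/h$ decreases at each step by at least $\frac14(h\|p^k\|^2+\|e^k\|^2/h)$. So $p^k$ and $e^k$ tend to zero, and Lemma 5.3 applies. This proves the first two assertions. At a degenerate saddle, (2.8) gives $x^k-x^*=O(1/k)$.

Let $H=\nabla^2E(x^*)$, and apply Lemma 5.2 with $A=H$ and $\theta=0$. Since $H\succeq0$, we have $0\le Q_k\le C(\alpha^2+b_k^2)$. Therefore $Q_{k+1}\le(1-c)Q_k+C\rho^2$ for some $c\in(0,1)$.

First take $\tilde x^k\equiv x^*$. Then $\rho=O(k^{-2})$, so $Q_k=O(k^{-4})$. Hence $H(x^k-x^*)$, $e^k$, $p^k$ and $\Delta x^{k+1}$ are $O(k^{-2})$. Next take $\tilde x^k=x^{k+1}$. Then $\rho=O(k^{-3})$, so $Q_k=O(k^{-6})$ and $p^{k+1}-p^k=O(k^{-3})$. By (5.2), $e^k=O(k^{-3})$.

Let $c_k$ be the orthogonal projection of $x^k-x^*$ onto $\mathcal K$. The remaining component is $O(k^{-2})$. By (4.10),

$$c_{k+1}=c_k-h\nabla P(c_k)+O(k^{-3}).$$

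The bounded sequence $X_k=hk\,c_k$ thus satisfies

$$X_{k+1}=X_k-\frac1k\nabla F(X_k)+O(k^{-2}),\qquad F(X)=P(X)-\tfrac12\|X\|^2.$$

For large $k$ this gives $F(X_{k+1})\le F(X_k)-\|\nabla F(X_k)\|^2/(2k)+Ck^{-3}$. Lemma 5.3, with $h_k=1/k$ and $d_k=C'/k$ for large $C'$, proves (5.6). Since $\sum\|\nabla F(X_k)\|^2/k<\infty$, the limit satisfies $\nabla P(\zeta)=\zeta$.

Let $T$ act as $2$ on $\mathcal W$ and as $-1$ on $\mathcal V$. As $P$ is linear in $\dot w$ and quadratic in $\dot V$, we have $TX\cdot\nabla P(X)=0$ for all $X\in\mathcal K$. Differentiating at $\zeta$ gives

$$\nabla^2P(\zeta)\,T\zeta=-T\nabla P(\zeta)=-T\zeta.\qquad\square$$

The *state* at time $k$ is $(x^k,u^k)$. Here $u^k=\Delta x^k$ for (2.6) with $\beta>0$, $u^k=\widehat{\Delta x^k}\in S^{d-1}$ for (2.7), and $u^k$ is absent if $\beta=0$. The state determines the rest of the run. By (5.4), or by $e^k=\beta f^k$,

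$$u^k=\tilde u^k\quad\Longrightarrow\quad b_k\le\|H_k\chi_k\|.\tag{5.7}$$

**Lemma 5.5.** *For each $k$, the initial weights of runs whose state at time $k$ lies in a given null set form a null set.*

*Proof.* The map from the initial weights to the first state is a submersion. So it suffices to show that one step is a local diffeomorphism at almost every state with $x\in U$. For $\beta>0$ it is a diffeomorphism. For $\beta=0$ its Jacobian $\mathrm{Id}-\eta\nabla^2E$ is invertible on $U$.

For (2.7), the map is $(x,u)\mapsto(x+\Delta,\hat\Delta)$, where $\Delta=\eta(-p+s\|p\|u)$ and $p=\nabla E(x)\ne0$. Its Jacobian determinant is analytic in $u$, so it suffices to test $u=-\hat p$. There $\hat p\cdot\dot\Delta=-h\,\hat p^T\nabla^2E\,\dot x$. A kernel vector $(\dot x,\dot u)$ satisfies $\dot x=-\dot\Delta=t\hat p$ for some $t$. Hence $|t|\le hL|t|$. So $t=0$, and then $\dot u=0$. □

### 5.2. Proof of Theorem 2.2

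By Theorem 2.1 and Lemma 5.4, it remains to show that the runs converging to saddles have null measure. Suppose not, and treat the two kinds of saddle separately.

By Egorov's theorem, we may restrict to a compact set $\mathcal X$ of initial weights, of positive measure, on which convergence is uniform and $k_1$ is common. In the degenerate case we may assume that (5.6) is uniform too. By Theorem 2.1(iii), we may then also assume that all limits have the same $z^*$, $V^*$ and $I$. Finally, choose an attained point $\bar x$, respectively $(\bar x,\bar\zeta)$, in the support of the distribution of the limits. Shrinking $\mathcal X$, we can confine the limits to any prescribed neighborhood of this point.

By Lemma 5.5, the compact set $\mathcal Y$ of states of these runs at any time $k_0$ has positive measure. We shall find $k_0$ and a subspace $\mathcal T\ne0$ such that every slice

$$\mathcal Y\cap\big((x+\mathcal T)\times\{u\}\big)$$

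is null for Lebesgue measure on $\mathcal T$. This contradicts Fubini's theorem.

*Strict saddles.* Let $-2\theta$ be the negative eigenvalue of $\nabla^2E(\bar x)$ nearest to zero, and let $\mathcal T$ be its eigenspace. Put $A=\nabla^2E(\bar x)+\theta\,\mathrm{Id}$, so that $\|A\chi\|\ge\theta\|\chi\|$ for all $\chi$. If the neighborhood is small and $k_0$ is large, any two runs from $\mathcal X$ satisfy $\rho\le\alpha$ and $C_1\rho^2\le\alpha^2$ for $k\ge k_0$. Then (5.5) gives $Q_{k+1}(A)\le(1+h\theta)^2Q_k(A)$.

For two distinct states in one slice, (5.7) gives $b_{k_0}\le3\theta\|\chi_{k_0}\|$. Hence

$$Q_{k_0}(A)\le-\theta(1-9\kappa h\theta)\|\chi_{k_0}\|^2<0.$$

So $Q_k(A)\to-\infty$, although both runs converge. Each slice therefore has at most one point.

*Degenerate saddles.* Put $S=\nabla^2P(\bar\zeta)$. If $\bar\zeta\ne0$, then $S$ has a negative eigenvalue by Lemma 5.4. Let $-2\theta$ be the one nearest to zero, and let $\mathcal T\subset\mathcal K$ be its eigenspace. If $\bar\zeta=0$, take $\theta=-1/(2d)$ and $\mathcal T=\mathcal K$. In both cases all eigenvalues of $S+\theta\,\mathrm{Id}$ have modulus at least $|\theta|$, and this operator acts as $-|\theta|$ on $\mathcal T$.

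Take two runs from $\mathcal X$. The segment between their limits consists of critical points with the same $z^*$, $V^*$ and $I$. Along it, the Hessian vanishes on $\mathcal K$ and is uniformly positive on $\mathcal K^\perp$, and the cubic form on $\mathcal K$ is $P$. By (5.6),

$$H_k=\bar H+\frac{\bar S}{hk}+o(1/k).$$

Here $\bar H$ is the average Hessian on the segment. The matrix $\bar S$ is symmetric and bounded, and its compression to $\mathcal K$ is $\nabla^2P((\zeta+\tilde\zeta)/2)$. We may assume that this compression is within $|\theta|/4$ of $S$. This expansion and all estimates below are uniform over pairs of runs from $\mathcal X$.

Put

$$A_k=\bar H+\frac{\bar S+\theta\,\mathrm{Id}}{hk}.$$

As $k\to\infty$, the eigenvalues of $hkA_k$ either tend to $+\infty$ or tend to those of the compression of $\bar S+\theta\,\mathrm{Id}$ to $\mathcal K$. Thus, for large $k$,

$$\alpha:=\|A_k\chi_k\|\ge\frac{|\theta|}{2hk}\|\chi_k\|,\qquad \|\bar H\chi_k\|\le C\alpha.$$

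So Lemma 5.2 applies with the matrix $A_k$ and the shift $\theta/(hk)$, and $\rho=o(\alpha)$.

Set $W_k=kQ_k(A_k)$. Since $(k+1)A_{k+1}-kA_k=\bar H$,

$$W_{k+1}=kQ_{k+1}(A_k)+\chi_{k+1}^T\bar H\chi_{k+1}+\kappa hb_{k+1}^2.$$

By (5.1), (5.3) and $\chi^T\bar H\chi\le C\|\bar H\chi\|^2$, the last two terms are $O(\alpha^2+b_k^2)$. They are absorbed by the term $-kh(\alpha^2+b_k^2)$ coming from (5.5). Hence, for a large $k_0$,

$$W_{k+1}\le(1+\theta/k)^2W_k,\qquad k\ge k_0.\tag{5.8}$$

Now let the two states at time $k_0$ lie in one slice. Then $\bar H\chi_{k_0}=0$, and (5.7) gives $b_{k_0}\le C\|\chi_{k_0}\|/k_0$. If $k_0$ was chosen large enough, it follows that

$$W_{k_0}\le-\frac{|\theta|}{2h}\|\chi_{k_0}\|^2.$$

By (5.8), $W_k\le-ck^{2\theta}\|\chi_{k_0}\|^2$ with $c>0$. On the other hand, $W_k\ge-C\|\chi_k\|^2$ because $\bar H\succeq0$. Therefore

$$\|\chi_{k_0}\|\le Ck^{-\theta}\|\chi_k\|,\qquad k\ge k_0.\tag{5.9}$$

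If $\bar\zeta\ne0$, then $\theta>0$. Letting $k\to\infty$ shows that each slice has at most one point.

If $\bar\zeta=0$, let $m=\dim\mathcal K\le d$. The limits lie in a bounded part of $\bar x+\mathcal W$, which has dimension at most $m-1$. Cover them by $O(k^{m-1})$ balls of radius $1/k$. Two runs whose limits lie in the same ball satisfy $\|\chi_k\|\le C/k$ by (5.6). By (5.9), each slice is then covered by $O(k^{m-1})$ sets of diameter $O(k^{-1+1/(2d)})$. Its $m$-dimensional measure is $O(k^{-1+m/(2d)})$ for every large $k$, and is therefore zero.

All slices are null in every case, which is the required contradiction. □
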